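# Convex Low Order-Value Optimization in one and two variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Low Order-Value Optimization problem (LOVO) asks for a minimizer of the sum of the $p$ smallest of $r$ functions. Its objective is a minimum of $m=\binom rp$ partial sums. We ask whether this exponential number is real when the $r$ functions are convex and there are very few variables, and we show that it is. In one variable, all the $m$ partial sums may produce local minimizers, even if the functions are arbitrarily close to one parabola.

For convex functions with Lipschitz gradients and minimizers in the unit ball, at a precision $r^{-\Theta(r)}$, we determine the randomized evaluation complexity in every fixed dimension, up to factors polynomial in $r$. A global minimizer costs $m$ evaluations. A weakly or strongly critical point costs $\sqrt m$ evaluations with two or more variables, and polynomially many with one. Thus, for $p=\lfloor r/2\rfloor$, a critical point of LOVO in the plane is exponentially more expensive than a global minimizer of the $p$-th smallest function.

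**Key words:** Order-Value Optimization, convexity, critical points, evaluation complexity, local search.

## 1 Introduction

Let $F_1,\dots,F_r:\mathbb R^n\to\mathbb R$ and $1\le p<r$. Throughout, $C$ denotes a subset of $\{1,\dots,r\}$ with $p$ elements, and $f_C=\sum_{i\in C}F_i$. The sum of the $p$ smallest among $F_1(x),\dots,F_r(x)$ is

$$S_p(x)=\min_C f_C(x). \tag{1}$$

Andreani, Martínez, Martínez and Yano [3] introduced the minimization of $S_p$ under the name LOVO, and based its theory on (1). Call $C$ *active* at $x$ if $f_C(x)=S_p(x)$. In their terminology, $x$ is *weakly critical* if $\nabla f_C(x)=0$ for some active $C$, and *strongly critical* if this holds for every active $C$. Their Algorithms U1 and U2 generate sequences whose limit points are of the first and the second kind, respectively.

Formula (1) has $m=\binom rp$ terms, but they are made from only $r$ functions. Suppose that these functions are convex and that $n$ is small. Can $S_p$ still be as hard as a minimum of $m$ unrelated convex functions?

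The neighboring problems suggest that it cannot.

- The sum of the $p$ largest functions is convex, as observed in [3].
- The $p$-th smallest function, which is the objective of Order-Value Optimization (OVO), can be globally minimized in fixed dimension by solving polynomially many convex problems (see [8] and Section 5).
- Sums of convex functions truncated at fixed levels have polynomially many convex pieces in one variable, and also in two if the level curves meet boundedly often [7].
- For squared affine residuals, the order of the $F_i$ is constant on the $O(r^{2n})$ cells of an arrangement of hyperplanes.

Nevertheless, the answer is affirmative. We say that a family $F_1,\dots,F_r$ is *admissible* if each $F_i$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla F_i(x)^Tx\ge0$ for $\|x\|\ge1$. The last condition guarantees that each $F_i$ and each $f_C$ has a minimizer in the unit ball.

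An *evaluation* at $x$ returns the values and gradients of all the $F_i$. Our lower bounds remain true if it returns their germs at $x$. A point is an *$\varepsilon$-global minimizer* if its value is at most $\min S_p+\varepsilon$. It is *$\varepsilon$-weakly* (*$\varepsilon$-strongly*) *critical* if $\|\nabla f_C(x)\|\le\varepsilon$ for some (every) active $C$. The *cost* of a task is the least $Q$ such that a randomized algorithm, using at most $Q$ evaluations, succeeds with probability at least $2/3$ on every admissible family.

**Theorem 1.1.** *There is an absolute constant $c$ such that the following statements hold for $1\le p<r$ and $0<\varepsilon\le1$, where $\Lambda=n\log(r/\varepsilon)$.*

1. *For every $n\ge1$, an $\varepsilon$-global minimizer costs $O(m\Lambda)$. If $\varepsilon\le r^{-cr}$, it costs at least $2m/3-1$.*
2. *For $n=1$, an $\varepsilon$-strongly critical point costs $O(\Lambda)$.*
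3. *For every $n\ge2$, an $\varepsilon$-strongly critical point costs $O(\sqrt m\,\Lambda)$. If $\varepsilon\le r^{-cr}$, even an $\varepsilon$-weakly critical point costs at least $\sqrt m/(4800r^8)-1$.*

The upper bounds use only (1). Hence, up to factors polynomial in $r$, $n$ and $\log(1/\varepsilon)$, neither the structure of $S_p$ nor a small dimension helps at this precision. The single exception is item 2. The threshold $r^{-cr}$ corresponds to $O(r\log r)$ digits.

The closest earlier result that we know is due to Van Dessel and Glineur [12, Proposition 1.1]. They give sums of minima of convex functions in which every selection is active somewhere, using one variable for each term of the sum. Vavasis [13] and Bubeck and Mikulincer [6] proved lower bounds for stationary points of general smooth nonconvex functions in the plane. Our task is to hide a comparable search problem in only logarithmically many convex functions. We use zigzag functions for this purpose. Related devices appear in the Gray-code formulations of Vielma and Nemhauser [14] and in Yarotsky's approximation of $x^2$ [15].

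Section 2 deals with local and global minimizers. Section 3 constructs convex families whose Low Order-Value function vanishes identically, and deduces a representation theorem. Section 4 uses these families to prove the lower bound for critical points. Section 5 contains the upper bounds, and Section 6 lists open questions.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm and $\mathcal B$ is the closed unit ball.
- $q=r-p$ and $t_+=\max\{t,0\}$.
- The *jump* of a function of one variable at a point is its right derivative minus its left derivative.
- The constants in $O(\cdot)$ are absolute.

## 2 Local and global minimizers

If the $f_C$ are strictly convex, there are at most $m$ weakly critical points. In Theorem 2.1 we show that this bound is attained in one variable, with critical values that can be prescribed up to a scale factor. In Theorem 2.2 we deduce that enumeration cannot be avoided.

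**Theorem 2.1.** *There is an absolute constant $c_0\ge5$ with the following property. Let $\eta\in(0,1/2]$, let $\beta\ge c_0r/\eta$ be an integer, and put $\tau=\beta^{-2r-1}/16$. Given numbers $\gamma_C\in[-1,1]$, there exist $F_1,\dots,F_r\in C^\infty(\mathbb R)$ with*

$$|F_i'(x)-x|\le\eta,\qquad |F_i''(x)-1|\le\eta \quad\text{for all } x, \tag{2}$$

*such that $S_p$ has exactly $m$ weakly critical points $x_C$. Each $x_C$ is a strict local minimizer, $C$ is its only active set, and $S_p(x_C)=p\tau\gamma_C$.*

*Proof.* Fix a smooth $1$-periodic function $\psi$ with $\psi(t)=t$ for $|t|\le1/4$, and define

$$D_j(x)=\beta^{1-2j}\psi(\beta^{j-1}x),\qquad j=1,\dots,r.$$

Given $C$, let $\sigma_j=1$ if $j\in C$ and $\sigma_j=-1$ otherwise. Put

$$x_C=\sum_{j=1}^r\sigma_j\beta^{-j},\qquad \rho=\beta^{-r}/4,\qquad U_C=[x_C-\rho,x_C+\rho].$$

Let $x\in U_C$ and $y_j=\sum_{l<j}\sigma_l\beta^{-l}$. Since $\beta\ge5$, downward induction on $j$ gives

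$$|x-y_j-\sigma_j\beta^{-j}|\le\beta^{-j}/4.$$

Thus $\beta^{j-1}x$ is within $1/4$ of the integer $\beta^{j-1}y_j$. It follows that $D_j(x)=\beta^{-j}(x-y_j)$, and this number has sign $\sigma_j$. In particular, the intervals $U_C$ are disjoint.

Let $s=\sum_j\beta^{-2j}$. Since $2\sum_j\sigma_j\beta^{-j}y_j=x_C^2-s$, we obtain

$$\frac{x^2+s}{2}-\sum_j\sigma_jD_j(x)=\frac{(x-x_C)^2}{2}\qquad\text{on }U_C. \tag{3}$$

Fix a smooth function $\chi$, with compact support in $(-1,1)$, that equals $1$ near $0$. Define

$$E(x)=\sum_C\gamma_C\,\chi\Big(\frac{x-x_C}{\rho}\Big),\qquad 
F_i(x)=\frac{x^2+s}{2}+\sum_jD_j(x)-2pD_i(x)+\tau E(x).$$

Since $\tau=\rho^2/\beta$, the first two derivatives of $\tau E$ are $O(1/\beta)$. The same is true of each $D_j$. So (2) holds if $c_0$ is large enough.

On $U_C$ we have $D_i>0$ exactly when $i\in C$, so $C$ is the only active set there. By (3),

$$S_p(x)=f_C(x)=p\big[(x-x_C)^2/2+\tau\gamma_C\big]$$

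near $x_C$. Hence $x_C$ is a strict local minimizer of $S_p$ and the unique stationary point of the strictly convex function $f_C$. Every weakly critical point is a stationary point of some $f_C$, so there are no others. □

**Theorem 2.2.** *If $n\ge1$ and $\varepsilon\le r^{-cr}$, with $c$ a sufficiently large absolute constant, an $\varepsilon$-global minimizer costs at least $2m/3-1$.*

*Proof.* Take $\eta=1/2$ and $\beta=\lceil 2c_0r\rceil$ in the construction above. By (2), the functions $\frac12F_i(x_1)+\frac14\sum_{l\ge2}x_l^2$ form an admissible family. Choose $c$ so that $\varepsilon<\tau/2$.

Consider the reference family, in which all the $\gamma_C$ vanish. Its optimal value is $0$. For each $C$, consider also the family obtained by changing $\gamma_C$ to $-1$. Its optimal value is $-p\tau/2$, and it agrees with the reference family outside the slab $U_C\times\mathbb R^{n-1}$. So all its $\varepsilon$-global minimizers belong to that slab.

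Fix the random choices of an algorithm that uses $Q$ evaluations. On the reference family, its evaluation points and its output meet at most $Q+1$ slabs. For every other $C$, the run is unchanged and fails. Averaging over $C$ and over the random choices gives $(Q+1)/m\ge2/3$. □

**Remark.** The same construction shows that the univariate problem is NP-hard when the functions are given by polynomial-time programs. Take $\psi$ and $\chi$ of class $C^2$ and piecewise polynomial with rational data, and let $r=2p$. Put $\gamma_C=-1$ if $C\cap\{1,\dots,p\}$ encodes a satisfying assignment of a given Boolean formula, and $\gamma_C=0$ otherwise. The signs of the $D_j(x)$ identify the only term of $E(x)$ that can be nonzero, so the $F_i$ can be evaluated exactly in polynomial time. We have $\min S_p<0$ if and only if the formula is satisfiable.

## 3 Flat families and a representation theorem

We now construct convex functions that all have kinks at exponentially many points, although the sum of the $p$ smallest is zero. The kinks will absorb the nonconvexity of a function added afterwards.

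**Lemma 3.1.** *Let $a,b,p$ be positive integers and $k=a+b-1$. There exist integer nodes $0=t_0<\dots<t_N=2^k$, with $N\ge\binom{a+b}{a}$, and continuous functions $d_1,\dots,d_k$ on $[0,2^k]$, bounded in absolute value by $(32p)^k$, with the following properties.*

1. *Between consecutive nodes, each $d_j$ is affine with integer coefficients and does not change sign.*
2. *At each point, at most $a+2$ of the $d_j$ are positive and at most $b+2$ are negative.*
3. *If $G=\sum_j(d_j)_+$, each of the functions $G,\ G-pd_1,\dots,G-pd_k$ has jump at least $1$ at every interior node.*

*Proof.* The dyadic subintervals of $[0,2^k]$ with length $2^{k-g}$ will be said to have generation $g$. For $1\le j\le k$, let $Z_j$ be affine on each interval of generation $j-1$, with

$$Z_j(l\,2^{k-j+1})=(-1)^l2^{k-j}$$

for integer $l$. Its slopes are $\pm1$ and its zeros are the odd multiples of $2^{k-j}$. So no two of the $Z_j$ vanish at the same point.

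In the interior of an interval of generation $g$, the signs of $Z_1,\dots,Z_g$ are constant. We call this sequence of signs the *word* of the interval. The two halves of the interval extend its word by opposite signs.

Starting from $[0,2^k]$, bisect an interval whenever its word has fewer than $a$ plus signs and fewer than $b$ minus signs. Call the final intervals *leaves*. Their generations are at most $k$ and, by Pascal's rule, there are $\binom{a+b}{a}$ of them. The word of a leaf has at most $a$ plus signs and at most $b$ minus signs, with equality in one of the two cases.

If $t$ is an endpoint of a leaf, let $g(t)$ be the largest generation of a leaf containing $t$. Put $D_j(t)=Z_j(t)$ if $j\le g(t)$ and $D_j(t)=0$ otherwise. Extend $D_j$ affinely to each leaf.

On a leaf of generation $g$ we have $D_j=Z_j$ for $j\le g$. For $j>g$, the end values of $D_j$ belong to $\{0,\pm2^{k-j}\}$. In this case the slope is a multiple of $2^{g-j}$ with absolute value at most $1$. A change of sign can occur only at the midpoint, which is an integer because $g<k$.

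Take as nodes the endpoints of the leaves and the midpoints at which some $D_j$ changes sign. With $K=8p$, define

$$d_j=2^kK^{k-j}D_j.$$

Property 1 and the bound on $|d_j|$ follow.

For property 2, let $I$ be a leaf of generation $g$ whose word has $a$ plus signs; the other case is symmetric. Since $a$ of the $D_j$ are nonnegative on $I$, at most $k-a=b-1$ are negative.

Let $t$ be an endpoint of $I$. The nonzero values $D_j(t)$ have the signs prescribed by the word of a leaf of generation $g(t)$, so at most $a$ of them are positive. At least $a-1$ positive values have $j\le g$, because at most one $Z_j$ vanishes at $t$. Hence at most one index $j>g$ has $D_j(t)>0$. Considering both endpoints, at most $a+2$ of the $D_j$ are positive somewhere on $I$.

For property 3 it is enough to prove that the jumps are positive, since they are integers. At a node inside a leaf, all the $d_j$ are affine and one of them changes sign, so the claim holds.

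Any other interior node $t$ is the midpoint of a bisected interval, say of generation $\ell-1$. Near $t$, the functions $d_1,\dots,d_\ell$ are affine, and $d_\ell$ changes sign with slope $\pm w$, where $w=2^kK^{k-\ell}$. For $j>\ell$, the jumps of $d_j$ and $(d_j)_+$ have absolute value at most $2wK^{\ell-j}$. Therefore, each jump in property 3 is at least

$$w\Big(1-\frac{2}{K-1}-\frac{2p}{K}\Big)>0. \tag{4}$$

□

We will use property 2 through a simple observation. If at most $p$ of the numbers $u_1,\dots,u_r$ are positive and at most $q$ are negative, then

$$\max_C\sum_{i\in C}u_i=\sum_{i=1}^r(u_i)_+. \tag{5}$$

The next theorem is not needed later, but it shows how little structure $S_p$ retains. The functions $F_i$ in it are allowed to be nonsmooth.

**Theorem 3.1.** *Let $p,q\ge3$. Suppose that $f$ is Lipschitz on a compact interval and convex on each cell of a partition into at most $\binom{r-4}{p-2}$ subintervals. Then $f=S_p$ on that interval for suitable convex functions $F_1,\dots,F_r$. A concave piecewise affine function with more than $m$ maximal affine pieces has no such representation.*

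*Proof.* Take $a=p-2$ and $b=q-2$, so that $k=r-5$. Refine the partition until it has $\binom{a+b}a$ cells, and match these in order with the leaves of Lemma 3.1. A *$j$-block* is the union of the cells that correspond to a bisected interval of generation $j-1$. An endpoint $t$ of a leaf satisfies $j\le g(t)$ exactly when its image belongs to a $j$-block.

Define $\tilde D_j$ on the $j$-blocks from left to right. On each block it is affine and vanishes at the image of the bisection point. Its value at the left end is inherited if the preceding $j$-block is adjacent. Otherwise, that value is any number with the corresponding sign of $Z_j$. Put $\tilde D_j=0$ at the remaining endpoints of cells, and interpolate affinely.

At the endpoints, $\tilde D_j$ has the same signs as $D_j$, so property 2 holds for these functions. Put $d_j=K^{-j}\tilde D_j$ and $G=\sum_j(d_j)_+$. As in (4), the jumps of $G$ and $G-pd_j$ at the image of a bisection point of generation $\ell-1$ are

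$$K^{-\ell}\big(|\tilde D_\ell'|+o(1)\big)\qquad\text{as }K\to\infty.$$

Fix $K$ so that all of them are positive.

Let $u_1,\dots,u_r$ consist of the $d_j$ and five zero functions, and set

$$F_i=M(G-pu_i)+f/p.$$

These functions are convex on each cell. For large $M$ their jumps between cells are positive, so they are convex. Being Lipschitz, they extend convexly to $\mathbb R$. By (5), $S_p=f$.

Finally, suppose that $f=S_p$ is concave and has more than $m$ maximal affine pieces. Some $C$ is active at interior points of two different pieces. The function $f_C-f$ is convex, nonnegative and zero at both points, so it vanishes between them. Then the convex function $f_C$ has a negative jump, which is impossible. □

For $p=r/2$ we have $\binom{r-4}{p-2}>m/16$, so the two bounds differ by a constant factor.

## 4 Weakly critical points in two variables

The proof of the lower bound has three parts. Lemma 4.1 concerns local search on a square grid. Lemma 4.2 embeds this search in a LOVO problem with piecewise affine convex functions. In Theorem 4.1 we smooth these functions without creating new solutions.

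A *labelling* of the grid $\{0,\dots,N\}^2$ is an injective integer function $h$ with $|h|\le(N+1)^2$. A *sink* is a vertex whose label is smaller than those of its horizontal and vertical neighbors.

Bounds like the following one are known [6, 11]. We prove the form that we need, using Aaronson's comparison of paths with a common beginning [1]. The use of unpredictable paths [4] follows the idea of [6].

**Lemma 4.1.** *Let $N\ge2$. Suppose that a randomized algorithm reads at most $Q$ labels and finds a sink of every labelling with probability at least $2/3$. Then*

$$Q+1\ge\frac{N}{192(1+\log_2N)^2}.$$

*Proof.* Let $\kappa=\lfloor\log_2N\rfloor$ and $T=2^\kappa$. For $0\le l<\kappa$, attach to each multiple of $2^l$ in $[0,T]$ a uniform random number in $[0,2^l]$, all these numbers being independent. Let $X_l$ be their piecewise affine interpolant. The function $X=\sum_lX_l$ is $\kappa$-Lipschitz and takes values in $[0,T)$.

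Define a path starting at $(0,0)$. In column $t=0,\dots,T$, it moves vertically to height $\lfloor X(t)\rfloor$ and then, if $t<T$, takes one step to the right. Give its $i$-th vertex the label $-i$. Give every other vertex $(t,s)$ the label $(N+1)s+t$. The only sink of this labelling $h_X$ is the end of the path.

Choose $j$ uniformly in $\{0,\dots,T-1\}$, independently of $X$. Obtain $Y$ from $X$ by resampling, for each $l$, the numbers of $X_l$ attached to points $\ge j+2^l$. Then $X=Y$ on $[0,j]$, and $(X,Y,j)$ has the same distribution as $(Y,X,j)$. The *tail* of a path is its part in the columns $t>j$. The labellings $h_X$ and $h_Y$ agree outside the two tails.

Condition on $X$ and $j$, and consider a vertex $(t,s)$ with $d=t-j\ge1$. It can belong to the tail of $Y$ only if $|Y(t)-s|\le\kappa+1$. If $d\ge2$, choose $l$ with $2^{l+1}\le d<2^{l+2}$. The number of $X_l$ attached to the multiple of $2^l$ nearest to $t$ is resampled, and it enters $Y(t)$ with weight at least $1/2$. So $Y(t)$ has density at most $2^{1-l}\le8/d$.

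Thus the vertex belongs to the tail of $Y$ with probability at most $16(\kappa+1)/d$. This bound is trivial for $d=1$. Averaging over $j$, we see that, given $X$, each vertex belongs to the tail of $Y$ with probability at most

$$\theta=16(\kappa+1)^2/T.$$

Make the algorithm read the label of its output. Fix its random choices so that it succeeds on $h_X$ with probability at least $2/3$. It then succeeds on both $h_X$ and $h_Y$ with probability at least $1/3$.

On this event, one of the two runs reads a vertex in the tail of the other path. Indeed, if the runs receive the same answers, both read the common sink. Otherwise, both read a first vertex at which the labels differ, and this vertex belongs to a tail. By symmetry, $1/3\le2(Q+1)\theta$. Since $T>N/2$, the result follows. □

Assume now that $p,q\ge6$. Apply Lemma 3.1 with

$$a=\lfloor p/2\rfloor-2,\qquad b=\lfloor q/2\rfloor-2.$$

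The nodes divide $\Omega=[0,2^k]^2$ into rectangles whose sides have length at least $1$. We identify their vertices with $\{0,\dots,N\}^2$. Let $\Delta=2^{k+1}$, which exceeds the diameter of $\Omega$.

**Lemma 4.2.** *There is a number $L$, with $1\le L\le r^{O(r)}$, such that each labelling $h$ determines convex $L$-Lipschitz functions $\Phi_1,\dots,\Phi_r$ on $\Omega$ with the following properties. Write $\varphi_C=\sum_{i\in C}\Phi_i$ and $\delta=1/(4pL\Delta)$.*

1. *On each rectangle, the $\Phi_i$ depend only on the labels of its corners and of their neighbors.*
2. *If $z\in\Omega$ and $C$ satisfy*
$$\varphi_C(z)\le\min_\Omega\varphi_C+\delta,\qquad \varphi_C(z)\le\min_{C'}\varphi_{C'}(z)+\delta, \tag{6}$$
*then $z$ is within distance $1/4$ of a sink.*

*Proof.* Let $u_1,\dots,u_r$ consist of the $k$ functions $d_j(z_1)$, the $k$ functions $d_j(z_2)$, and $r-2k$ zero functions. Define

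$$H_i(z)=G(z_1)+G(z_2)-pu_i(z),\qquad H_C=\sum_{i\in C}H_i.$$

Each $H_i$ is affine with integer coefficients on each rectangle. Its normal derivative increases by at least $1$ across each interior grid line.

At every point, at most $2(a+2)\le p$ of the $u_i$ are positive and at most $2(b+2)\le q$ are negative. Moreover, their signs are constant in the interior of a rectangle. By (5), $H_C\ge0$ for all $C$, and for each rectangle $R$ we may fix a set $C_R$ such that $H_{C_R}=0$ on $R$.

For a vertex $v$, let $v^+$ be its neighbor with the smallest label. Choose, by a fixed rule, a rectangle $R$ containing $v$ and $v^+$, and put $C(v)=C_R$. Let $\tilde h(v)=2h(v)+1$ if both grid indices of $v$ are odd, and $\tilde h(v)=2h(v)$ otherwise. Note that $\tilde h$ orders the vertices as $h$ does. Define

$$W_i(v)=\begin{cases}r\tilde h(v)&\text{if } i\in C(v),\\ r\tilde h(v)+1&\text{otherwise.}\end{cases}$$

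In each rectangle, the sums of $\tilde h$ over the two diagonals have different parity. Cut the rectangle along the diagonal with the smaller sum. Since $r>2$, this diagonal also has the smaller sum of $W_i$, for every $i$. Interpolating affinely on the triangles, we obtain continuous functions $W_i$ that are convex on each rectangle.

We have $|W_i|\le A$, where $A=2r((N+1)^2+1)$. So the partial derivatives of $W_i$ are bounded by $2A$. Put

$$M=4rA,\qquad \Phi_i=MH_i+W_i.$$

The normal derivative of $\Phi_i$ increases across each interior grid line by at least $M-4A\ge0$. Hence $\Phi_i$ is convex on $\Omega$. The bounds of Lemma 3.1 give a Lipschitz constant $L\le r^{O(r)}$ that does not depend on $h$. Property 1 holds by construction.

At a vertex, $\varphi_C$ takes the integer value

$$\varphi_C(v)=MH_C(v)+pr\,\tilde h(v)+|C\setminus C(v)|. \tag{7}$$

We draw three consequences from (7).

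(a) Each $\varphi_C$ is injective on the vertices. Indeed, between two vertices the first term changes by a multiple of $M$. The sum of the other two terms changes by an amount whose absolute value lies between $pr-p\ge1$ and $2pA<M$.

(b) If $C\ne C(v)$, then $\varphi_C(v)\ge\varphi_{C(v)}(v)+1$, because $H_{C(v)}(v)=0\le H_C(v)$.

(c) If $v$ is not a sink, then, since $H_{C(v)}(v^+)=0$,
$$\varphi_{C(v)}(v^+)\le pr(\tilde h(v)-1)+p<\varphi_{C(v)}(v).$$

Assume (6). The function $\varphi_C$ is affine on each triangle. By (a), it attains its minimum at a vertex $v$ and exceeds this minimum by at least $1$ at all the other vertices. Write $z$ as a convex combination of the vertices of its triangle. By the first inequality in (6), the vertices different from $v$ have total weight at most $\delta$. Therefore $\|z-v\|\le\delta\Delta\le1/4$.

By the second inequality in (6),

$$\varphi_C(v)-\varphi_{C(v)}(v)\le\delta+2pL\delta\Delta<1.$$

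So (b) gives $C=C(v)$. Since $v$ minimizes $\varphi_C$, (c) shows that $v$ is a sink. □

**Theorem 4.1.** *If $n\ge2$ and $\varepsilon\le r^{-cr}$, with $c$ a sufficiently large absolute constant, an $\varepsilon$-weakly critical point costs at least $\sqrt m/(4800r^8)-1$.*

*Proof.* If $\min\{p,q\}\le5$, then $m\le r^5$ and there is nothing to prove. Otherwise, take the functions of Lemma 4.2 and regard $\Omega$ as a subset of $\mathbb R^2\times\{0\}\subset\mathbb R^n$. With $\mu=\delta/(pL^2)$, define the Moreau envelopes

$$\hat F_i(y)=\min_{z\in\Omega}\Big\{\mu\Phi_i(z)+\tfrac12\|y-z\|^2\Big\}.$$

They are convex, and $\nabla\hat F_i(y)=y-z_i(y)$ is $1$-Lipschitz, where $z_i(y)$ is the minimizing point [9]. Since $\|z_i(y)\|\le\Delta$, the functions $F_i(x)=\Delta^{-2}\hat F_i(\Delta x)$ form an admissible family.

Let $\pi(y)$ be the projection of $y$ on $\Omega$. For $z\in\Omega$ we have

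$$\|y-z\|^2\ge\|y-\pi(y)\|^2+\|\pi(y)-z\|^2.$$

Together with the Lipschitz property of $\Phi_i$, this gives

$$\|z_i(y)-\pi(y)\|\le2\mu L<1/8, \tag{8}$$

$$-\frac{\mu^2L^2}{2}\le\hat F_i(y)-\tfrac12\|y-\pi(y)\|^2-\mu\Phi_i(\pi(y))\le0. \tag{9}$$

By (8), the germs of the $\hat F_i$ at $y$ depend only on the values of the $\Phi_i$ within distance $1/4$ of $\pi(y)$. This region is contained in a $2\times2$ block of rectangles. Hence an evaluation can be simulated by reading at most $25$ labels.

Choose $c$ so that $\varepsilon\le\mu\delta/(4\Delta^2)$. This is possible because $L$ and $\Delta$ are at most $r^{O(r)}$. Let $x$ be $\varepsilon$-weakly critical, with active set $C$. Write $y=\Delta x$, $z=\pi(y)$ and $\hat f_C=\sum_{i\in C}\hat F_i$. We claim that (6) holds.

Since $C$ is active, (9) gives, for every $C'$,

$$\varphi_C(z)\le\varphi_{C'}(z)+p\mu L^2/2=\varphi_{C'}(z)+\delta/2.$$

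Next, $\nabla\hat f_C(y)=p(y-\bar z)$ for some $\bar z\in\Omega$, and the norm of this vector is at most $\Delta\varepsilon$. So $\|y-w\|\le2\Delta$ for every $w\in\Omega$. By convexity and (9),

$$\mu\varphi_C(z)-\mu\delta/2\le\hat f_C(y)\le\hat f_C(w)+2\Delta^2\varepsilon\le\mu\varphi_C(w)+\mu\delta/2.$$

The claim is proved. By Lemma 4.2, the vertex nearest to $z$ is a sink.

Thus, an algorithm that uses $Q$ evaluations yields an algorithm that finds a sink by reading $25Q$ labels. Since $1+\log_2N\le k+1\le r$, Lemma 4.1 gives

$$25Q+1\ge N/(192r^2).$$

It remains to estimate $N$. By Vandermonde's identity and the log-concavity of binomial coefficients,

$$\binom{2a+2b}{2a}\le(2a+1)\binom{a+b}{a}^2\le rN^2.$$

Since $p\le2a+5$ and $q\le2b+5$, we have $m\le r^{10}\binom{2a+2b}{2a}\le r^{11}N^2$. Therefore $N\ge\sqrt m/r^6$, and the result follows. □

**Remark.** The labellings in Lemma 4.1 have only one sink. So, in the hard instances, all the $\varepsilon$-weakly critical points lie near a single vertex. The difficulty does not come from spurious solutions.

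## 5 Algorithms that attain the bounds

The ingredients of this section are standard. The center of gravity method [5, Section 2.1] is deterministic. It minimizes a convex $L$-Lipschitz function on $\mathcal B$ to accuracy $\delta$ with $O(n\log(2+L/\delta))$ evaluations of values and subgradients.

For an admissible family, $\|\nabla F_i\|\le2$ on $\mathcal B$. Let $x(C)$ be the output of the method for $f_C$ with accuracy $\varepsilon^2/(4p)$, and let $V(C)=f_C(x(C))$. Computing them takes $O(\Lambda)$ evaluations.

The following algorithm combines Aldous's random start [2] with the concentration steps of Rousseeuw and Van Driessen [10].

**Algorithm R.**

**Step 1.** Draw $s=\lceil\sqrt m\,\rceil$ sets independently and uniformly. Let $C$ be one of them with the smallest value of $V$.

**Step 2.** Among the sets active at $x(C)$, choose $C'$ maximizing $\|\nabla f_{C'}(x(C))\|$. If this norm is at most $\varepsilon$, return $x(C)$.

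**Step 3.** Replace $C$ by $C'$ and go to Step 2.

**Theorem 5.1.** *The upper bounds in Theorem 1.1 hold.*

*Proof.* If $C$ minimizes $V$, then $x(C)$ is an $\varepsilon$-global minimizer. This gives the bound in item 1.

Suppose that Algorithm R does not stop at $x=x(C)$. Since $\nabla f_{C'}$ is $p$-Lipschitz and $C'$ is active at $x$,

$$V(C')\le\min f_{C'}+\frac{\varepsilon^2}{4p}\le f_{C'}(x)-\frac{\varepsilon^2}{4p}<V(C).$$

Order the $m$ sets by increasing values of $V$. With probability at least $1-e^{-2s^2/m}>2/3$, Step 1 draws one of the first $2s$ sets. In that case the algorithm returns an $\varepsilon$-strongly critical point after at most $2s$ executions of Step 2. Interrupting it after this number gives the bound in item 3.

Let $n=1$. If neither $-1$ nor $1$ is $\varepsilon$-strongly critical, admissibility shows that some active derivative is less than $-\varepsilon$ at $-1$ and some active derivative is greater than $\varepsilon$ at $1$. Bisect, preserving this property of the endpoints, until an $\varepsilon$-strongly critical midpoint is found.

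If $C$ is active at the left endpoint $x$ and $C'$ is active at the right endpoint $x+\ell$, then

$$S_p(x+\ell)\le S_p(x)+\ell f_C'(x)+p\ell^2/2,$$

$$S_p(x)\le S_p(x+\ell)-\ell f_{C'}'(x+\ell)+p\ell^2/2.$$

Adding these inequalities for the chosen derivatives gives $p\ell>2\varepsilon$. So the procedure stops after $O(\log(r/\varepsilon))$ bisections. □

Theorems 2.2, 4.1 and 5.1 together prove Theorem 1.1.

**Remark.** For comparison, an $\varepsilon$-global minimizer of the $p$-th smallest function of an admissible family costs $O(r^{n+1}\Lambda)$. This is the familiar enumeration of bases (see [8]).

Replace $F_i$ by $\tilde F_i=F_i+\varepsilon\|x\|^2/2$. Let $x_*$ minimize the $p$-th smallest $\tilde F_i$ on $\mathcal B$, with value $\omega$, and let $C$ index the $p$ smallest values at $x_*$. The convex sets $\{x\in\mathcal B:\tilde F_i(x)<\omega\}$, $i\in C$, have empty intersection. By Helly's theorem, so does a subfamily of at most $n+1$ of them. Then $x_*$ minimizes on $\mathcal B$ the maximum of the corresponding $\tilde F_i$. By strong convexity, $O(\Lambda)$ evaluations locate $x_*$ within distance $\varepsilon/4$. It suffices to try every subfamily of at most $n+1$ functions and keep the best point.

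## 6 Final remarks

Locally, LOVO is a benign nonsmooth problem: smooth methods can be applied to it with little change [3]. At high precision, however, it is much harder than OVO in the convex case. For $p=\lfloor r/2\rfloor$, $n=2$ and $\varepsilon=r^{-cr}$, a global minimizer of OVO costs $O(r^4\log r)$ evaluations. A weakly critical point of LOVO costs $2^{r/2}$ evaluations, up to factors polynomial in $r$. The lower bound applies, in particular, to every implementation of Algorithms U1 and U2 that accesses the functions through evaluations.

Some restriction on the precision is necessary. Gradient steps with step size $1/p$, started at the origin, find an $\varepsilon$-weakly critical point with $O(p^2/\varepsilon^2)$ evaluations. Our lower bounds also rely on the freedom of general convex functions. They do not hold for linear least-squares fitting in fixed dimension.

The following questions remain open.

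- The families in Section 2 are almost perfectly conditioned, but those in Section 4 are not. Are critical points still exponentially expensive in fixed dimension when all the $F_i$ are strongly convex with a bounded condition number?
- For $p=\lfloor r/2\rfloor$, can the threshold $r^{-cr}$ be replaced by $2^{-cr}$?
- What is the deterministic cost of a weakly critical point in each fixed dimension $n\ge2$?
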